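# A Direct Proof of the Knaster–Kuratowski–Mazurkiewicz Theorem in H-Spaces, with Minimax Inequalities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Bardaro and Ceppitelli [1] proved an intersection theorem of Knaster–Kuratowski–Mazurkiewicz (KKM) type in which contractible sets replace convex hulls, and a coercivity condition replaces compactness of the space. Their minimax inequalities are consequences of it.

Their proof is a reduction to the compact case, which they quote from Horvath [2]. The simplest complete proof known to me continues in two further stages (see [2, 3, 10]). First, by successive extensions over the skeleta of a simplex, one builds a continuous map that sends each face into the corresponding contractible set. Then one applies the classical KKM theorem [5] to the inverse images of the given sets. This deduction is short, but it leaves the topological difficulty in the classical theorem. That theorem must in turn be obtained from Sperner's lemma and the existence of fine triangulations, or from Brouwer's theorem.

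In this paper the theorem of [1] is proved directly, with its hypotheses unchanged. The contractions themselves supply finitely many cubes, which are divided by a regular grid. An induction on the number of sets, whose step is the single identity (2) below, then finds a small cube meeting all the sets. No map on a simplex has to be extended or glued, and there are no triangulations or labellings. No fixed point, intersection or homology theorem is quoted. Apart from elementary facts about compactness, the only result used is the Lebesgue number lemma in $[0,1]^k$.

The ingredients have a long history. Cutting a cubical chain modulo 2 along one set at a time is Lebesgue's method for his covering theorem [6]; Ivanov [4, Section 1] gives a modern account. Algebraically, such a cut is the Mayer–Vietoris connecting map. Singular cubes and the chain homotopy attached to a contraction are standard [7]. Choosing chains face by face is the acyclic carrier construction, the chain analogue of Horvath's extension. It is used by Meunier and Montejano [9, Lemma 4], and Lemma 1 below is closely related to Meshulam's homological Sperner lemma [8], [9, Theorem 12].

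The contribution here is the arrangement of these ideas. The chains of all the faces are cut at once, so that the boundary conditions reproduce themselves and the induction takes a few lines. The final compactness argument and the deductions of Theorems 2 and 3 follow [1]; they are included for completeness.

## 2. The Knaster–Kuratowski–Mazurkiewicz Theorem in H-Spaces

The first two definitions are those of [1]. The space $X$ and its finite subsets $A$ are understood to be nonempty. No separation axiom is assumed.

**Definition 1.** An *H-space* $(X,\{\Gamma_A\})$ consists of a topological space $X$ and, for each finite $A\subset X$, a nonempty contractible set $\Gamma_A\subset X$, with $\Gamma_A\subset\Gamma_B$ whenever $A\subset B$.

A set $D\subset X$ is *H-convex* if $\Gamma_A\subset D$ for all finite $A\subset D$. It is *weakly H-convex* if $\Gamma_A\cap D$ is nonempty and contractible for all finite $A\subset D$. A set $K\subset X$ is *H-compact* if, for each finite $A\subset X$, some compact weakly H-convex set contains $K\cup A$.

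**Definition 2.** A multifunction $F:X\to X$ is *H-KKM* if $\Gamma_A\subset\bigcup_{x\in A}F(x)$ for all finite $A\subset X$. A subset of $X$ is *compactly closed* if its intersection with each compact $B\subset X$ is closed in $B$.

The result to be proved is [1, Theorem 1].

**Theorem 1.** *Let $F$ be an H-KKM multifunction on an H-space $(X,\{\Gamma_A\})$. Assume that:*

(a) *every $F(x)$ is compactly closed;*

(b) *there are a compact set $L\subset X$ and an H-compact set $K\subset X$ such that $\bigcap_{x\in D}(F(x)\cap D)\subset L$ for every weakly H-convex set $D\supset K$.*

*Then $\bigcap_{x\in X}F(x)\neq\emptyset$.*

We need a little notation. A *$k$-cube* in a space $Y$ is a continuous map $\sigma:[0,1]^k\to Y$; thus a $0$-cube is a point. We add one *empty cube* $e$, whose image is empty. A cube *lies in*, or *meets*, a set if its image does.

For $k\ge1$, the *faces* of a $k$-cube are the $2k$ cubes of dimension $k-1$ obtained by setting one coordinate equal to $0$ or $1$. The only face of a point is $e$, and $e$ has no faces. A *chain* is a finite formal sum of cubes with coefficients modulo 2. It lies in a set if all its cubes do. Let $\partial\sigma$ be the sum of the faces of $\sigma$, and extend $\partial$ linearly. Then $\partial\partial=0$, because the faces of faces occur in pairs.

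An *array on* $\{1,\dots,n\}$ is a family $u=(u_J)$ of chains, indexed by all subsets $J$ of $\{1,\dots,n\}$, including the empty one. Writing $J-j$ for $J\setminus\{j\}$, we put
$$
(du)_J=\partial u_J+\sum_{j\in J}u_{J-j}. \tag{1}
$$
Then $dd=0$, since $\partial\partial=0$ and each of the other terms, $\partial u_{J-j}$ and $u_{J-i-j}$, occurs twice.

Given sets $F_1,\dots,F_n\subset Y$, call $u$ *subordinate* if each $u_J$ lies in $\bigcup_{j\in J}F_j$. If $u$ is subordinate, so is $du$, by (1).

**Lemma 1.** *Let $F_1,\dots,F_n$ be any subsets of $Y$, and let $c$ be a subordinate array with $dc=0$ and $c_\emptyset=e$. Then some cube occurring in $c$ meets every $F_j$.*

*Proof.* We use induction on $n$. For $n=0$ the cube $e$ will do.

Let $n\geq1$. For $J\subset\{1,\dots,n-1\}$, write
$$
c_{J\cup\{n\}}=a_J+b_J,
$$
where $a_J$ collects the cubes that miss $F_n$ and $b_J$ those that meet it. The array $a$ is subordinate, because its cubes miss $F_n$. The equation $(dc)_{J\cup\{n\}}=0$ reads $(da)_J+(db)_J+c_J=0$. Hence the array $c'=db$ on $\{1,\dots,n-1\}$ satisfies
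$$
c'_J=(db)_J=c_J+(da)_J. \tag{2}
$$

The first expression gives $dc'=0$. The second shows that $c'$ is subordinate. It also gives $c'_\emptyset=e+\partial a_\emptyset=e$, since $a_\emptyset$ lies in the empty set and so equals $0$ or $e$.

By induction, some cube $\tau$ of $c'$ meets $F_1,\dots,F_{n-1}$. As $c'=db$, there is a cube $\sigma$ of $b$ such that $\tau$ is $\sigma$ or a face of $\sigma$. This $\sigma$ occurs in $c$ and meets $F_1,\dots,F_{n-1}$ as well as $F_n$. ∎

The next lemma is the finite form of Horvath's theorem.

**Lemma 2.** *Let $F_1,\dots,F_n$, $n\ge1$, be closed subsets of a space $Y$. For each nonempty $J\subset\{1,\dots,n\}$, let $T_J\subset\bigcup_{j\in J}F_j$ be nonempty and contractible, with $T_I\subset T_J$ whenever $I\subset J$. Then $F_1\cap\dots\cap F_n\ne\emptyset$.*

*Proof.* We first construct an array $c$ with $c_\emptyset=e$ and $dc=0$. For $J\neq\emptyset$, the chain $c_J$ will be a sum of $|J|!$ cubes of dimension $|J|-1$ lying in $T_J$, repetitions being counted.

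Let $c_{\{j\}}$ be any point of $T_{\{j\}}$. Now let $|J|\geq2$, and suppose the chains have been chosen for the proper subsets of $J$. The chain $z=\sum_{j\in J}c_{J-j}$ is a sum of $|J|!$ cubes of dimension $k=|J|-2$ in $T_J$, and
$$
\partial z=\sum_{j\in J}\ \sum_{i\in J-j}c_{J-i-j}=0 .
$$
Choose a contraction $h:T_J\times[0,1]\to T_J$, with $h(y,0)=y$ and $h(y,1)=p$. For a cube $\sigma\ne e$ in $T_J$, put $(H\sigma)(s,t)=h(\sigma(s),t)$. Set $He=0$ and extend $H$ linearly. Listing the faces of $H\sigma$ for a $k$-cube $\sigma$, we find
$$
\partial H\sigma=\sigma+\kappa+H\partial\sigma,
$$
where $\kappa$ is the constant $k$-cube at $p$. Take $c_J=Hz$. Since $|J|!$ is even, the terms $\kappa$ cancel, and $\partial c_J=z$. This says that $(dc)_J=0$, and completes the construction. The array $c$ is subordinate because $T_J\subset\bigcup_{j\in J}F_j$.

Next we subdivide. For an integer $m\geq1$ and a $k$-cube $\sigma$, let $S\sigma$ be the sum of the $m^k$ cubes
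$$
s\longmapsto\sigma\big((v+s)/m\big),\qquad v\in\{0,\dots,m-1\}^k .
$$
Put $Se=e$ and extend $S$ linearly. Faces shared by neighbouring cells of the grid cancel, so $\partial S=S\partial$. Therefore, for every $m$, the array $(Sc_J)$ satisfies the hypotheses of Lemma 1, and one of its cubes meets every $F_j$.

Suppose that $F_1\cap\dots\cap F_n=\emptyset$. For each of the finitely many cubes $\sigma\neq e$ of $c$, the open sets $\sigma^{-1}(Y\setminus F_j)$ cover the domain of $\sigma$. By the Lebesgue number lemma, if $m$ is large, every cell of the grid is contained in one of these open sets. Then every cube of $(Sc_J)$ misses some $F_j$, a contradiction. ∎

*Proof of Theorem 1.* Suppose that $\bigcap_{x\in X}F(x)=\emptyset$. By (a) and the compactness of $L$, there is a finite $A\subset X$ with $L\cap\bigcap_{x\in A}F(x)=\emptyset$. Choose a compact weakly H-convex set $D\supset K\cup A$.

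The set $\bigcap_{x\in D}(F(x)\cap D)$ is contained in $L$ by (b), and in $\bigcap_{x\in A}F(x)$ because $A\subset D$. It is therefore empty. By (a) and the compactness of $D$, there are $x_1,\dots,x_n\in D$ such that the closed subsets $F_j=F(x_j)\cap D$ of $D$ have no common point. This contradicts Lemma 2, applied with $Y=D$ and $T_J=\Gamma_{\{x_j:\,j\in J\}}\cap D$. ∎

*Remarks.* (1) If $Y$ is a simplex and the $T_J$ are its faces, Lemma 2 is the classical KKM theorem. That theorem is thus obtained here as a special case.

(2) As observed in [1], condition (b) holds whenever $\bigcap_{x\in K}F(x)$ is compact for some H-compact $K$. One takes this intersection as $L$.

For a multifunction $F$, write $F^*(y)=\{x\in X: y\notin F(x)\}$. We can now recover [1, Theorem 2].

**Theorem 2.** *Let $F,G$ be multifunctions on an H-space $(X,\{\Gamma_A\})$. Assume that $G$ satisfies (a) and (b) of Theorem 1, that $x\in F(x)\subset G(x)$ for all $x$, and that $F^*(y)$ is H-convex for all $y$. Then $\bigcap_{x\in X}G(x)\ne\emptyset$.*

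*Proof.* Let $A$ be finite. If some $y\in\Gamma_A$ were outside $\bigcup_{x\in A}G(x)$, we would have $A\subset F^*(y)$. Then $y\in\Gamma_A\subset F^*(y)$, contrary to $y\in F(y)$. So $G$ is H-KKM, and Theorem 1 applies. ∎

## 3. Minimax Inequalities

Let $E$ be a topological Riesz space with positive cone $C$. The two alternatives of [1] are cases of a single statement.

**Theorem 3.** *Let $(X,\{\Gamma_A\})$ be an H-space, let $f,g:X\times X\to E$, and let $P\subset E$ satisfy $P+C\subset P$. Assume that:*

(a) *$g\le f$ on $X\times X$;*

(b) *$\{x: f(x,y)\in P\}$ is H-convex for each $y$;*

(c) *$\{y: g(x,y)\notin P\}$ is compactly closed for each $x$;*

(d) *$\{y: g(x,y)\notin P\text{ for all }x\in X_0\}$ is compact for some H-compact $X_0\subset X$.*

*Then either there is $y_0\in X$ with $g(x,y_0)\notin P$ for all $x\in X$, or there is $x_0\in X$ with $f(x_0,x_0)\in P$.*

*Proof.* Put $F(x)=\{y:f(x,y)\notin P\}$ and $G(x)=\{y:g(x,y)\notin P\}$. From (a) and $P+C\subset P$ we get $F(x)\subset G(x)$. If the second alternative fails, then $x\in F(x)$ for all $x$. Conditions (b), (c), (d) and Remark (2) supply the other hypotheses of Theorem 2. Any $y_0\in\bigcap_{x\in X}G(x)$ satisfies the first alternative. ∎

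For each $\lambda\in E$, both $P=\lambda+\operatorname{int}C$ and $P=\{w\in E:w\nleq\lambda\}$ satisfy $P+C\subset P$. These choices give Theorems 3 and 4 of [1], respectively.

**Corollary 1.** *Suppose that $\lambda=\sup_{x\in X}f(x,x)$ exists in $E$, and that the hypotheses of Theorem 3 hold with $P=\{w:w\nleq\lambda\}$. Then there is $y_0\in X$ such that*
$$
g(x,y_0)\le\sup_{x'\in X}f(x',x')\qquad\text{for all }x\in X .
$$

*Proof.* The choice of $\lambda$ excludes the second alternative of Theorem 3. ∎

For $g=f$ this yields $\inf_y\sup_x f(x,y)\le\sup_x f(x,x)$ whenever the left-hand side is defined.
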